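\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Corollary}{\bf Corollary}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newtheorem{Remark}{\bf Remark}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{{\mathbb R}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Yan--Huang Theorem on Cooperative
Output Regulation of Discrete-Time Linear Systems with Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Yan and Huang on cooperative
output regulation of discrete-time linear multi-agent systems with constant
input delays. We keep their four standing assumptions: stabilizability by
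memoryless state feedback, detectability of each follower together with its
disturbance, solvability of the regulator equations, and a static graph in
which the leader reaches every follower. The proof inspects the closed-loop
system only along solutions on which all estimates are exact, so it needs
neither the coupled error equations nor a cascade lemma. The original theorem
also assumes that a stabilizing gain for the distributed observer exists. A
known spanning-tree observer makes this hypothesis unnecessary, whatever the
eigenvalues of the leader. When the gain does exist, the same proof applies to
the original control law.
\end{abstract}

\section{Introduction}

In cooperative output regulation, a group of followers must track a leader and
reject disturbances, although each follower receives information only from its
neighbors in a communication graph. For a single linear plant the problem was
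settled in \cite{Da,Fr,FW}, where the regulator equations describe a motion of
the plant with zero tracking error. Su and Huang \cite{Su} treated
continuous-time networks by adding a distributed observer, which supplies every
follower with an estimate of the leader's state. Delays were admitted for such
networks in \cite{Lu}, and for a single discrete-time plant in \cite{YH0}.

Yan and Huang \cite[Theorem 4.1]{YH} solved the problem for discrete-time
networks with input delays. They use Assumptions \ref{A1}--\ref{A4} below,
which concern stabilizability, detectability, the regulator equations and
connectivity. They also suppose that some scalar gain $\mu$ stabilizes their
distributed observer. Their proof rewrites the closed-loop system in error
coordinates, computes how each error drives the next, and applies a lemma on
cascades of delay systems.

Two lines of proof are in use for results of this kind. The older one, followed
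in \cite{Su}, forms the closed-loop matrices, proves stability, and solves a
Sylvester equation as in \cite[Lemma 1.4]{Hbook}. Huang \cite{Hce} simplified
it for delay-free continuous-time systems, replacing the matrix manipulations
by error equations and a lemma on stable systems with vanishing input. The
proofs in \cite{YH} and in the later paper \cite{Had} are of this second kind.

In this paper, we keep the logic of the older proof and avoid the computations
of both. Stability can be tested on solutions of the form $\lambda^tc$ with
$|\lambda|\ge1$, and along these an estimation error that tends to zero is
identically zero. Once stability is known, regulation can be tested on a single
solution for each exogenous signal, and we choose one with no estimation error.
Thus we never need to know how an inexact estimate affects the plant. We also
drop the hypothesis on $\mu$, since in discrete time the leader's state can be
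passed down a spanning tree exactly.

The ingredients are not new. The local compensator is that of \cite{YH}. The
spanning-tree observer is a special case of a design of Mitra and Sundaram
\cite[Sections 4 and 5]{MS}; see also Tuna \cite{Tuna} on deadbeat
synchronization. Subtracting a zero-error solution is the classical argument of
\cite{Fr,Hbook}, and testing one eigenvector at a time is in the spirit of
Hautus \cite{Hautus}. Our contribution is the short proof obtained by combining
them, and the resulting theorem under Assumptions \ref{A1}--\ref{A4} alone.

Section \ref{s2} states the problem and Section \ref{s3} gives the observer.
The theorem is proved in Section \ref{s4}. Section \ref{s5} treats a system for
which no gain $\mu$ exists, and Section \ref{s6} concludes. Numbers quoted from
\cite{YH} refer to its arXiv version.

\textbf{Notation.} $\col(\cdot)$ stacks its arguments into a column. A square
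matrix is Schur if all its eigenvalues have modulus less than $1$. With $r$ the
largest delay, the window of a signal $z$ is $z[t]=\col(z(t),\dots,z(t-r))$. A
system $z(t+1)=Gz[t]$ is exponentially stable if there are $\kappa>0$ and
$0<\rho<1$ such that all solutions satisfy $\|z[t]\|\le\kappa\rho^t\|z[0]\|$.

\section{Problem Formulation and Preliminaries}\label{s2}

For $i=1,\dots,N$ and integers $t\ge0$, follower $i$ is described by
\begin{equation}\label{plant}
\begin{split}
x_i(t+1)&=A_ix_i(t)+\sum_{l=0}^hB_{il}u_i(t-r_l)+E_{xi}x_0(t)+E_{wi}w_i(t),\\
y_{mi}(t)&=\bar C_ix_i(t)+\sum_{l=0}^h\bar D_{il}u_i(t-r_l)
          +\bar F_{xi}x_0(t)+\bar F_{wi}w_i(t),\\
e_i(t)&=C_ix_i(t)+\sum_{l=0}^hD_{il}u_i(t-r_l)+F_{xi}x_0(t)+F_{wi}w_i(t).
\end{split}
\end{equation}
The vectors $x_i,u_i,y_{mi},e_i$ are its state, input, measurement and tracking
error, and their dimensions may depend on $i$. The matrices are real and
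constant, and the delays are integers $0=r_0<\dots<r_h=r$. The leader's state
$x_0$ and the disturbances $w_i$ obey
\begin{equation}\label{exo}
x_0(t+1)=S_0x_0(t),\qquad w_i(t+1)=Q_iw_i(t),\qquad t\ge0.
\end{equation}
Put $v_i=\col(x_0,w_i)$, $\bar S_i=\operatorname{diag}(S_0,Q_i)$,
$E_i=[E_{xi}\ \ E_{wi}]$ and $F_i=[F_{xi}\ \ F_{wi}]$.

Communication is governed by a digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$,
in which node $0$ is the leader and $\bar{\mathcal N}_i$ is the neighbor set of
node $i$ (see the Appendix). The admissible control laws are
\begin{equation}\label{form}
\begin{split}
u_i(t)&=k_i(\zeta_i(t)),\\
\zeta_i(t+1)&=g_i\big(\zeta_j(t-r_l),\,y_{mj}(t):\
 j\in\bar{\mathcal N}_i\cup\{i\},\ 0\le l\le h\big),
\end{split}
\end{equation}
where $k_i,g_i$ are linear and the leader contributes only $y_{m0}=x_0$.
Initial values of $x_i$ and $\zeta_i$ are given for $-r\le t\le0$, and the
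first line of \eqref{form} holds for $t\ge-r$.

\begin{Definition}\label{def}
A control law \eqref{form} solves the cooperative output regulation problem if
the closed-loop system has the following two properties.
\begin{itemize}
\item[(P1)] With $x_0$ and all $w_i$ set to zero, it is exponentially stable.
\item[(P2)] For all initial data of \eqref{plant}--\eqref{form}, every $e_i(t)$
tends to zero as $t\to\infty$.
\end{itemize}
\end{Definition}

The following are Assumptions 2.1--2.4 of \cite{YH}. The first three are
imposed for each $i=1,\dots,N$.

\begin{Assumption}\label{A1}
For some matrix $K_i$, the system
$x_i(t+1)=A_ix_i(t)+\sum_{l=0}^hB_{il}K_ix_i(t-r_l)$ is exponentially stable.
\end{Assumption}

\begin{Assumption}\label{A2}
The pair $\tilde A_i=\begin{bmatrix}A_i&E_{wi}\\0&Q_i\end{bmatrix}$,
$\tilde C_i=[\bar C_i\ \ \bar F_{wi}]$ is detectable, that is,
$\tilde A_i-L_i\tilde C_i$ is Schur for some $L_i$.
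\end{Assumption}

\begin{Assumption}\label{A3}
Some matrices $X_i,U_i$ satisfy the regulator equations
\begin{equation}\label{reg}
\begin{split}
X_i\bar S_i^{r+1}&=A_iX_i\bar S_i^r+\sum_{l=0}^hB_{il}U_i\bar S_i^{r-r_l}
 +E_i\bar S_i^r,\\
0&=C_iX_i\bar S_i^r+\sum_{l=0}^hD_{il}U_i\bar S_i^{r-r_l}+F_i\bar S_i^r.
\end{split}
\end{equation}
\end{Assumption}

\begin{Assumption}\label{A4}
The digraph $\bar{\mathcal G}$ is fixed and contains a path from node $0$ to
each follower.
\end{Assumption}

\section{Discrete Distributed Observer}\label{s3}

Only two features of the estimate of $x_0$ will matter.

\begin{Definition}\label{obsdef}
A recursion with constant real matrices $M_{ij}$,
\[
\eta_i(t+1)=\sum_{j\in\bar{\mathcal N}_i\cup\{i\}}M_{ij}\eta_j(t),
\qquad i=1,\dots,N,\qquad \eta_0=x_0,
\]
is a \emph{distributed observer} if
\begin{itemize}
\item[(O1)] $\eta_1=\dots=\eta_N=x_0$ is a solution for every trajectory $x_0$
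of the leader, and
\item[(O2)] when $x_0=0$, every solution tends to zero.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{tree}
Under Assumption \ref{A4}, let $\delta_i$ be the distance from node $0$ to node
$i$, and let $\pi(i)$ be the node just before $i$ on a shortest path. For every
$S_0$,
\begin{equation}\label{relay}
\eta_i(t+1)=S_0\eta_{\pi(i)}(t),\qquad i=1,\dots,N,
\end{equation}
is a distributed observer, and $\eta_i(t)=x_0(t)$ for all $t\ge\delta_i$.
\end{Lemma}

\begin{Proof}
If $\eta_{\pi(i)}(t)=x_0(t)$, then \eqref{relay} gives $\eta_i(t+1)=x_0(t+1)$.
This is (O1). As $\eta_0=x_0$ and $\delta_{\pi(i)}=\delta_i-1$, it also gives
the last assertion by induction on $\delta_i$, and hence (O2).
\end{Proof}

\begin{Remark}\label{old}
The two candidates considered in \cite[(12) and (14)]{YH} are
\begin{equation}\label{muobs}
\eta_i(t+1)=S_0\eta_i(t)+\mu\Gamma\sum_{j\in\bar{\mathcal N}_i}
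a_{ij}\big(\eta_j(t)-\eta_i(t)\big),\qquad \Gamma=I\ \text{ or }\ \Gamma=S_0.
\end{equation}
Both satisfy (O1), because the differences vanish. With $x_0=0$, \eqref{muobs}
is its own error system, so (O2) holds whenever $\mu$ makes the error system
exponentially stable. The recursion \eqref{relay} is the case $\Gamma=S_0$,
$\mu=1$, run on a spanning tree with unit weights.
\end{Remark}

\section{Main Results}\label{s4}

We begin with the standard test for stability and include its proof. A
\emph{nondecaying mode} of $z(t+1)=Gz[t]$ is a complex solution
$z(t)=\lambda^tc$, $t\ge-r$, with $|\lambda|\ge1$.

\begin{Lemma}\label{mode}
If every nondecaying mode of $z(t+1)=Gz[t]$ is zero, then this system is
exponentially stable.
\end{Lemma}

\begin{Proof}
The windows satisfy $z[t+1]=Tz[t]$ for a constant matrix $T$. Start the system
at an eigenvector of $T$ with eigenvalue $\lambda$. The solution is nonzero and
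$z[t+1]=\lambda z[t]$ for $t\ge0$, that is, $z(t+1)=\lambda z(t)$ for $t\ge-r$.
By hypothesis $|\lambda|<1$. So $T$ is Schur, and its powers decay
geometrically.
\end{Proof}

To define the control law, let $\xi_i=\col(x_i,w_i)$ and write the equations
for $x_i$, $w_i$ and $y_{mi}$ as
\begin{equation}\label{aug}
\xi_i(t+1)=\tilde A_i\xi_i(t)+b_i(u_i[t],x_0(t)),\qquad
y_{mi}(t)=\tilde C_i\xi_i(t)+d_i(u_i[t],x_0(t)),
\end{equation}
where the linear maps $b_i,d_i$ collect the terms containing $u_i$ and $x_0$.
With $\hat\xi_i=\col(\hat x_i,\hat w_i)$ and $\hat v_i=\col(\eta_i,\hat w_i)$,
follower $i$ uses
\begin{align}
\hat\xi_i(t+1)&=\tilde A_i\hat\xi_i(t)+b_i(u_i[t],\eta_i(t))
 +L_i\big(y_{mi}(t)-\tilde C_i\hat\xi_i(t)-d_i(u_i[t],\eta_i(t))\big),
 \label{est}\\
u_i(t)&=U_i\hat v_i(t)+K_i\big(\hat x_i(t)-X_i\hat v_i(t)\big).\label{fb}
\end{align}
This is the compensator \cite[(31)]{YH}. Joined to a distributed observer, it
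has the form \eqref{form} with $\zeta_i=\col(\hat\xi_i,\eta_i)$.

\begin{Theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, some control law of the form \eqref{form}
solves the cooperative output regulation problem for \eqref{plant},
\eqref{exo}. In fact, \eqref{est}, \eqref{fb} joined to any distributed
observer is such a law, and the errors $e_i$ decay exponentially.
\end{Theorem}

\begin{Proof}
A distributed observer exists by Lemma \ref{tree}; fix any one. Let $z$ stack
all the $x_i$, $\hat\xi_i$ and $\eta_i$, $1\le i\le N$. In closed loop,
$z(t+1)$ and the $e_i(t)$ are fixed linear functions of $z[t]$ and
$v_1(t),\dots,v_N(t)$.

\emph{Proof of (P1).} Set all $v_i=0$ and take a nondecaying mode $z$. Every
linear function of $z(t)$ is $\lambda^t$ times a constant, so \emph{if it tends
to zero, it vanishes for all $t\ge-r$}. We use this three times, noting that
the stability hypotheses extend to complex solutions by taking real and
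imaginary parts.
\begin{enumerate}
\item By (O2), each $\eta_i$ tends to zero. Hence $\eta_i=0=x_0$.
\item The terms $b_i,d_i$ in \eqref{aug} and \eqref{est} now agree, so
$\hat\xi_i-\xi_i$ is multiplied at each step by the Schur matrix
$\tilde A_i-L_i\tilde C_i$ and tends to zero. Hence $\hat\xi_i=\xi_i$.
\item Now $\hat v_i=0$ and \eqref{fb} reads $u_i=K_ix_i$, so $x_i$ tends to
zero by Assumption \ref{A1}. Hence $x_i=0$.
\end{enumerate}
Thus $z=0$, and Lemma \ref{mode} gives (P1).

\emph{Proof of (P2).} Fix a solution of \eqref{exo}, and define $z^*(t)$ for
$t\ge0$ by
\[
x_i=X_iv_i,\qquad \hat\xi_i=\col(X_iv_i,w_i),\qquad \eta_i=x_0.
\]
Then \eqref{fb} gives $u_i=U_iv_i$. Let $t\ge r$ and multiply \eqref{reg} on
the right by $v_i(t-r)$. Since $\bar S_i^kv_i(t-r)=v_i(t-r+k)$, the result says
that $x_i=X_iv_i$ and $u_i=U_iv_i$ satisfy \eqref{plant} with $e_i(t)=0$.
Equation \eqref{est} holds because its correction term vanishes and the rest is
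the first equation of \eqref{aug}. The observer equation holds by (O1). So
$z^*$ solves the closed-loop equations for $t\ge r$, with zero tracking error.

Let $z$ be any closed-loop solution with the same exogenous signals. By
linearity, for $t\ge r$ the difference $z-z^*$ solves the closed-loop equations
with all $v_i=0$, and each $e_i(t)$ is a fixed linear function of $(z-z^*)[t]$.
By (P1), $e_i(t)$ tends to zero exponentially.
\end{Proof}

Remark \ref{old} now gives the results of \cite{YH} with their original control
laws.

\begin{Corollary}[{\cite[Theorems 4.1 and 4.2]{YH}}]\label{cor}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\mu$ make the error system of
\eqref{muobs} exponentially stable. Then \eqref{muobs}, \eqref{est}, \eqref{fb}
solve the cooperative output regulation problem. This includes the delay-free
case $h=0$, in which Assumption \ref{A1} says that $(A_i,B_{i0})$ is
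stabilizable.
\end{Corollary}

\begin{Remark}
The statement of \cite[Theorem 4.1]{YH} points to the observer with $\Gamma=I$,
while the design and the example there use $\Gamma=S_0$. Corollary \ref{cor}
covers both readings. Theorem \ref{main} also contains \cite[Remark 4.1]{YH},
without the condition imposed there that the eigenvalues of $S_0$ have modulus
at most $1$.
\end{Remark}

\begin{Remark}
The proof in \cite{YH} derives the error equations (32)--(36) of that paper. It
then applies its Lemma 4.1, which rests on a factorization of characteristic
determinants and a root criterion quoted from \cite{YH0}. Checking the
hypothesis on $\mu$ takes, in addition, the spectral analysis of its Lemma 3.1.
The three items in our proof of (P1) reflect the same triangular structure, but
the terms coupling the three subsystems are never computed. The algebra that
remains is one subtraction, of \eqref{aug} from \eqref{est}, and one
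multiplication, of \eqref{reg} by $v_i(t-r)$. The only result used without
proof is that the powers of a Schur matrix decay geometrically.
\end{Remark}

\section{An Example}\label{s5}

Take three scalar followers
\[
x_i(t+1)=x_i(t)+u_i(t-1)+w_i(t),\qquad y_{mi}=x_i,\qquad e_i=x_i-x_0,
\]
with $S_0=3$ and $Q_i=1$. Let $\bar{\mathcal G}$ have the edges
$(0,1),(1,2),(1,3),(2,3)$, all of weight $1$, so that Assumption \ref{A4}
holds. Assumptions \ref{A1}--\ref{A3} hold with
\[
K_i=-\tfrac14,\qquad L_i=\col(2,1),\qquad X_i=[1\ \ 0],\qquad U_i=[6\ \ {-1}].
\]
Indeed, the system in Assumption \ref{A1} has characteristic polynomial
$(\lambda-\frac12)^2$, the matrix $\tilde A_i-L_i\tilde C_i$ has square zero,
and \eqref{reg} follows by substitution.

For either choice of $\Gamma$, put $\gamma=\mu\Gamma$. The error matrix of
\eqref{muobs} is triangular with diagonal entries $3-\gamma$, $3-\gamma$,
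$3-2\gamma$. To be Schur it would need both $2<\gamma<4$ and $1<\gamma<2$. So
no gain $\mu$ exists for this weighted graph.

Theorem \ref{main} applies with \eqref{relay}, $\pi(1)=0$ and
$\pi(2)=\pi(3)=1$. All estimates are exact for $t\ge2$, and then
$u_i=6x_0-w_i-\frac14e_i$. It follows that
$e_i(t+1)=e_i(t)-\frac14e_i(t-1)$ for $t\ge3$. Hence
$e_i(t)=(\alpha_i+\beta_it)2^{-t}$ for $t\ge2$, with constants
$\alpha_i,\beta_i$ determined by the initial data.

\section{Conclusion}\label{s6}

Under Assumptions \ref{A1}--\ref{A4}, cooperative output regulation follows by
inspecting the nondecaying modes and one zero-error solution of the closed-loop
system, and no hypothesis on an observer gain is needed. The observer
\eqref{relay} requires each follower to be assigned a parent and relies on that
one link. Where this is undesirable and a stabilizing gain exists,
\eqref{muobs} can be used with the same proof. The test by modes depends on
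time invariance, so the argument does not cover the switching networks treated
in \cite{YHsw}.

\appendix[Graph]

An edge $(j,i)$ of $\bar{\mathcal G}$, with $j\ne i$, means that agent $i$
receives information from agent $j$. It carries a weight $a_{ij}>0$, and
$\bar{\mathcal N}_i$ is the set of all such $j$. A path of length $k$ from
$i_0$ to $i_k$ is a sequence of edges $(i_0,i_1),\dots,(i_{k-1},i_k)$. The
distance $\delta_i$ is the least length of a path from $0$ to $i$, with
$\delta_0=0$.

\begin{thebibliography}{99}

\bibitem{Da} E. J. Davison, ``The robust control of a servomechanism problem
for linear time-invariant multivariable systems,'' \emph{IEEE Trans. Autom.
Control}, vol. 21, no. 1, pp. 25--34, 1976.

\bibitem{Fr} B. A. Francis, ``The linear multivariable regulator problem,''
\emph{SIAM J. Control Optim.}, vol. 15, no. 3, pp. 486--505, 1977.

\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of
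control theory,'' \emph{Automatica}, vol. 12, no. 5, pp. 457--465, 1976.

\bibitem{Su} Y. Su and J. Huang, ``Cooperative output regulation of linear
multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 4,
pp. 1062--1066, 2012.

\bibitem{Lu} M. Lu and J. Huang, ``Cooperative output regulation problem for
linear time-delay multi-agent systems under switching network,''
\emph{Neurocomputing}, vol. 190, pp. 132--139, 2016.

\bibitem{YH0} Y. Yan and J. Huang, ``Output regulation problem for
discrete-time linear time-delay systems,'' in \emph{Proc. 34th Chinese Control
Conference}, 2015, pp. 5681--5686.

\bibitem{YH} Y. Yan and J. Huang, ``Cooperative output regulation of
discrete-time linear time-delay multi-agent systems,'' arXiv:1510.05380, 2015;
\emph{IET Control Theory Appl.}, pp. 2019--2026, 2016.

\bibitem{Hbook} J. Huang, \emph{Nonlinear Output Regulation: Theory and
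Applications}. Philadelphia: SIAM, 2004.

\bibitem{Hce} J. Huang, ``Certainty equivalence, separation principle, and
cooperative output regulation of multi-agent systems by distributed observer
approach,'' arXiv:1508.04206, 2015.

\bibitem{Had} J. Huang, ``The cooperative output regulation problem of
discrete-time linear multi-agent systems by the adaptive distributed
observer,'' arXiv:1703.10359, 2017.

\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed observers for LTI
systems,'' arXiv:1608.01429, 2016.

\bibitem{Tuna} S. E. Tuna, ``Geometry of deadbeat synchronization,''
arXiv:1207.2981, 2012.

\bibitem{Hautus} M. L. J. Hautus, ``Controllability and observability
conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol. 31,
pp. 443--448, 1969.

\bibitem{YHsw} Y. Yan and J. Huang, ``Cooperative output regulation of
discrete-time linear time-delay multi-agent systems under switching network,''
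\emph{Neurocomputing}, vol. 241, pp. 108--114, 2017.

\end{thebibliography}

\end{document}
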